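\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dn}{\operatorname{dn}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}

\begin{document}
\title{Maximal Number Variance in Unitary Random Matrix Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weak confinement can give a unitary random matrix ensemble a linear number
variance. We determine how large the slope can be when the weight and the
matrix size are arbitrary. If the mean staircase follows $\beta^{-1}\ln x$
with bounded error, the number variance and the $\Delta_3$ statistic of a
window of $s$ levels are at most $\chi_*(\beta)s$ and $\chi_*(\beta)s/15$, up
to bounded terms. The function $\chi_*$ is an explicit maximum of elliptic
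integrals, and discrete weights attain both bounds. It exceeds the slope found
by Blecken, Chen and Muttalib for every $\beta>0$, by a factor that tends to
$A=(\pi/2)\max E/K'\approx1.148$ as $\beta\to0$. We also show that the largest
number variance in an interval of length $s$, over all unitary ensembles with
level density at most one, is $(A/\pi^2)\ln s+O(1)$.
\end{abstract}

The spectrum of a large random matrix is very rigid. In the Gaussian Unitary
Ensemble (GUE), an interval containing $s$ levels on average has number variance
$V_n(s)=\pi^{-2}\ln s+O(1)$, as found by Dyson and Mehta \cite{Mehta}.
Independent levels have $V_n(s)=s$. The level repulsion is fixed by symmetry, so
an invariant ensemble can be moved from the first behavior towards the second
only by changing its weight. It is natural to ask how much rigidity can be
removed in this way.

Muttalib, Chen, Ismail and Nicopoulos \cite{MCIN} showed that a potential
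growing like $[\ln|x|]^2$ changes the statistics. The levels of their
$q$-Hermite ensemble have mean spacing $\beta$ in $\ln x$. In the variable $u$
defined by $x\propto e^{\beta u}$ they obtained the approximate bulk kernel
$\beta\sin\pi(u-v)/[2\pi\sinh(\beta(u-v)/2)]$. Blecken, Chen and Muttalib
\cite{BCM} computed the number variance, the $\Delta_3$ statistic and the
correlation hole of this kernel. The variance is asymptotically linear, with
slope (or level compressibility)
\begin{equation}\label{chi0}
\chi_0(\beta)=1-\coth\frac{2\pi^2}{\beta}+\frac{\beta}{2\pi^2}.
\end{equation}
Canali and Kravtsov \cite{CK} explained the linear term by correlations between
positive and negative levels. For weights on a half line the spectrum can
instead be crystalline; see \cite{Forrester}.

Less is known for general weights. The variance of a Lipschitz linear statistic
is bounded in terms of a recurrence coefficient \cite{BD,Hardy}. Finer bounds
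hold when the orthogonal polynomials have semiclassical asymptotics
\cite{Lambert}, and uniform logarithmic bounds on the number variance are known
for the Gaussian and circular ensembles \cite{NV}. For matrices of Cauchy type
there are general singular value estimates in terms of Zolotarev numbers
\cite{BT}. We know of no earlier determination of the best constant in a number
variance bound valid for all weights.

In the present work we find that constant, and the largest possible
compressibility for each $\beta$, with remainders that stay bounded. We first
show that the eigenvalues of the kernel restricted to an interval must repel one
another. This turns the maximization of the variance into an obstacle problem,
whose solution is realized by a weight on a geometric lattice. We then treat
$V_n$, $\Delta_3$ and the correlation hole in turn. The slope (\ref{chi0}) is
never optimal, but at both ends of the transition it can be improved only by a
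modest explicit factor.

By a unitary ensemble we mean $N$ real levels with joint law proportional to
\begin{equation}\label{law}
\prod_{i<j}(x_i-x_j)^2\prod_i d\mu(x_i).
\end{equation}
Here $\mu$ is any positive measure for which (\ref{law}) can be normalized. It
may depend on $N$ and may have atoms. For a set $I$, let $Q_I$ be the quadratic
form $\int_If^2d\mu$ on real polynomials of degree less than $N$. Let
$p_j\in[0,1]$ be the eigenvalues of $Q_I$ relative to $Q_{\mathbb R}$. The
two-level kernel is the orthogonal projection onto these polynomials in
$L^2(\mu)$ \cite{Mehta}, so the number $n$ of levels in $I$ satisfies
\begin{equation}\label{pj}
\bar n=\sum_jp_j,\qquad \Var n=\sum_jp_j(1-p_j).
\end{equation}

To state the results, let $K,K',E$ be the complete elliptic integrals of modulus
$k\in(0,1)$, and let $k'=\sqrt{1-k^2}$. For $\sigma>0$ put
\begin{equation}\label{pw}
p(w)=\frac{\sigma^2\dn^2(w,k)}{1+\sigma^2\dn^2(w,k)},\qquad 0\le w\le K.
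\end{equation}
The range of this function is an interval $J$. Every nondegenerate compact
interval in $(0,1)$ arises from exactly one pair $(k,\sigma)$. Let $\rho_J$ be
the image of the measure $dw/(2\pi K')$ under (\ref{pw}), and set
\[
\cN(J)=\int p\,d\rho_J,\qquad \cV(J)=\int p(1-p)\,d\rho_J .
\]
For $0\le\nu<1$ and $\beta>0$ define
\begin{equation}\label{defs}
c(\nu)=\max_J\,[\cV(J)-\nu\cN(J)],\qquad
\chi_*(\beta)=\beta\max\{\cV(J):\cN(J)\le1/\beta\}.
\end{equation}
We shall see that both maxima are attained. Our basic inequality is the
following.

\medskip\noindent
{\bf (A)} {\it Let $0\le\nu<1$ and $a<a'<b'<b$. In any unitary ensemble, let $n$
be the number of levels in an interval $I$ with end points $a,b$, and let $m$ be
the mean number of levels in $I\setminus[a',b']$. Then
\begin{equation}\label{main}
\Var n\le\nu\bar n+c(\nu)\,\ell+2m+C_\nu,\qquad
\ell=\ln\frac{(b'-a)(b-a')}{(a'-a)(b-b')},
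\end{equation}
where $C_\nu$ depends only on $\nu$.}
\medskip

For the transition, fix $x_0>0$ and let $n(u)$ count the levels in
$[x_0,x_0e^{\beta u})$. Put $V_n(s)=\Var n(s)$. Let $\Delta_3(s)$ be the
ensemble average of $\min_{\alpha,\gamma}s^{-1}\int_0^s(n(u)-\alpha u-\gamma)^2du$.

\medskip\noindent
{\bf (B)} {\it Let $\beta>0$. Every unitary ensemble with $|\bar n(u)-u|\le D$
for $0\le u\le s$ satisfies
\begin{equation}\label{comp}
V_n(s)\le\chi_*(\beta)\,s+C,\qquad \Delta_3(s)\le\chi_*(\beta)\,\frac{s}{15}+C,
\end{equation}
with $C=C(\beta,D)$. Conversely, for a suitable $D=D(\beta)$ and every $s$, some
such ensemble with a discrete weight attains both bounds up to a constant
depending only on $\beta$. For $\beta\ge\beta_c$, with $\beta_c$ as in
(\ref{A}), one can use a single weight independent of $s$ and $N$, with
$[\ln|x|]^2$ confinement, and take $N$ large.}

\medskip\noindent
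{\bf (C)} {\it Consider all unitary ensembles whose mean level density in $x$ is
at most one. The supremum of the number variance of an interval of length $s$ is
$(A/\pi^2)\ln s+O(1)$ as $s\to\infty$.}
\medskip

The constants are
\begin{equation}\label{A}
A=2\pi^2c(0)=\frac\pi2\max_{0<\kappa<1}\frac{E(\kappa)}{K'(\kappa)}\approx1.1478,
\qquad
\beta_c=\frac{2\pi K'(\kappa_*)}{K(\kappa_*)}\approx5.87,
\end{equation}
where $\kappa_*$ is the maximizer, $\kappa_*^2\approx0.57$. We also prove that
$\chi_0(\beta)<\chi_*(\beta)<1$ for all $\beta>0$, and that
$\chi_*(\beta)=A\beta/(2\pi^2)$ for $\beta\le\beta_c$. Decimal values are
numerical evaluations and are not used in the proofs. Below, $C$ denotes
constants that may change from line to line.

We begin the proof of (A) by removing the layer $I\setminus[a',b']$. Write
$g(p)=p(1-\nu-p)$, so that $\Var n-\nu\bar n=\sum g(p_j)$. Let $Q_0,Q_1,Q_2$ be
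the forms of $[a',b']$, of the layer and of $\mathbb R\setminus I$. We may assume
that $Q_0$ and $Q_2$ are positive definite: otherwise add a small multiple of
Lebesgue measure on $[a',b']\cup[b+1,b+2]$ to $\mu$ and pass to the limit. Choose
a basis in which $Q_0+Q_1+Q_2=1$.

Let $p_j'$ be the values of the $p_j$ after the mass in the layer is deleted,
both lists being ordered. The $1-p_j$ are the eigenvalues of $Q_2$, and the
$1-p_j'$ are those of $Q_2$ relative to $1-Q_1$. The min-max principle gives
$p_j'\le p_j$. Since $Q_2\le1-Q_1$,
\[
\sum_j(p_j-p_j')=\tr\,[Q_2\,Q_1(1-Q_1)^{-1}]\le\tr Q_1=m .
\]
As $|g'|\le2$ on $[0,1]$, the deletion changes $\sum g(p_j)$ by at most $2m$.

Next we use M\"obius covariance. Let $\psi$ be a real M\"obius map whose pole
$x_*$ is not in $\supp\mu$. The functions $f(x)/(x-x_*)^{N-1}$ with $\deg f<N$
are exactly the polynomials in $\psi(x)$ of degree less than $N$. Hence $\psi$
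carries our ensemble to the ensemble whose weight is the image of
$(x-x_*)^{2N-2}d\mu$, and it preserves the $p_j$. Choose $\psi$ sending
$a,a',b',b$ to $-1,1,R,-R$. Invariance of the cross ratio gives
$(R+1)^2/(4R)=e^\ell$, so $1<R\le4e^\ell$. The pole lies in $(b',b)$, where no
mass remains. It therefore suffices to prove
\begin{equation}\label{reduced}
\sum_jg(p_j)\le c(\nu)\ln R+C_\nu
\end{equation}
for $I=[1,R]$ and $\mu=\mu_++\mu_-$, where $\mu_+$ lives on $[1,R]$, $\mu_-$
lives on $[-R,-1]$, and both forms are positive definite.

We now show that the $p_j$ repel one another. Put $t_j=\sqrt{p_j/(1-p_j)}$. We
claim that the $t_j$ are distinct and that, for every $t>0$,
\begin{equation}\label{repel}
\sum_{j:\ t\le t_j<2t}\omega_j\le2\sqrt R,\qquad
\omega_j=\prod_{l\ne j}\left|\frac{t_j+t_l}{t_j-t_l}\right| .
\end{equation}
The proof reads a displacement equation as an equation for a Cauchy matrix with
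nodes $t_j$. For symmetric Cauchy matrices this exchange of nodes and eigenvalues
is the involution of Pushnitski and Treil \cite{PT}; see also \cite{MPT}. Here
$\mu_+$ and $\mu_-$ are unrelated, and we obtain an inequality in its place.

Choose a basis $\phi_j$ of the polynomials with
$\int\phi_j\phi_l\,d\mu_\pm=t_j^{\pm1}\delta_{jl}$, and let
$T={\rm diag}(t_j)$. Let $X_\pm$ be multiplication by $x$ followed by orthogonal
projection in $L^2(\mu_\pm)$ onto degree less than $N$. In this basis
\[
X_+=T^{-1/2}B_+T^{1/2},\qquad X_-=-T^{1/2}B_-T^{-1/2},
\]
where $B_\pm$ are symmetric and $1\le B_\pm\le R$. The two operators agree on
polynomials of degree less than $N-1$. Hence
$B_+T+TB_-=T^{1/2}(X_+-X_-)T^{1/2}=\xi\eta^{\top}$ for some real vectors
$\xi,\eta$. Adding the transpose, with $M=B_++B_-$, gives
\begin{equation}\label{lyap}
MT+TM=\xi\eta^{\top}+\eta\xi^{\top},\qquad 2\le M\le2R .
\end{equation}

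Fix $j$. Since $\xi_j\eta_j=t_jM_{jj}>0$, we can rescale $\xi$ and $\eta$ by
reciprocal factors so that $\xi_j=\eta_j$. By (\ref{lyap}), $M=W^+-W^-$, where
\[
W^\pm_{il}=\frac{(\xi_i\pm\eta_i)(\xi_l\pm\eta_l)}{2(t_i+t_l)} .
\]
Both matrices are positive semidefinite, because
$(t_i+t_l)^{-1}=\int_0^\infty e^{-t_iy}e^{-t_ly}dy$. Thus $W^+\ge M>0$, which
forces the $t_l$ to be distinct. Also $W^+_{jj}=M_{jj}$. Cauchy's determinant
formula now gives
\begin{equation}\label{omega}
\omega_j^2=W^+_{jj}\,[(W^+)^{-1}]_{jj}\le M_{jj}\,(M^{-1})_{jj}.
\end{equation}

Let $S$ be either $M$ or $M^{-1}$. Then $ST+TS$ has at most one positive
eigenvalue. For $M$ this follows from (\ref{lyap}), and for $M^{-1}$ we multiply
(\ref{lyap}) by $M^{-1}$ on both sides. The principal submatrix on the indices
with $t\le t_j<2t$ has the same property, so its trace is at most its norm. Its
trace is at least $2t\sum S_{jj}$ and its norm is at most $4t\|S\|$. Therefore
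$\sum S_{jj}\le2\|S\|$ over these indices. Since $\|M\|\|M^{-1}\|\le R$,
(\ref{omega}) and the Cauchy--Schwarz inequality prove (\ref{repel}).

The repulsion is most useful in the form of a bound on a potential. The map
$t(p)=\sqrt{p/(1-p)}$ takes the slit plane
$\Omega=\mathbb C\setminus((-\infty,0]\cup[1,\infty))$ conformally onto the right
half plane. The Green potential of a measure $\tau$ with compact support in
$(0,1)$ is therefore
\[
G\tau(p)=\int\ln\left|\frac{t(p)+t(p')}{t(p)-t(p')}\right|d\tau(p').
\]
It tends to zero at the slits and at infinity, and we extend it by zero to the
slits. We claim that if $\tau\ge0$ has bounded density and total mass $|\tau|$,
then
\begin{equation}\label{avg}
\sum_jG\tau(p_j)\le\tfrac12|\tau|\ln R+C_\tau .
\end{equation}

To see this, regard $\tau$ as a measure in $\lambda=t(p)$, supported in $(0,L]$.
The left side of (\ref{avg}) is $\int\ln|F|\,d\tau$, where
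$F(\lambda)=\prod_j(\lambda+t_j)/(\lambda-t_j)$. The residues of $F$ have modulus
$2t_j\omega_j$, and $|F(i)|=1$. Partial fractions give
\[
F(\lambda)=F(i)+(i-\lambda)\sum_j\frac{\alpha_j}{\lambda-t_j},\qquad
|\alpha_j|\le2\min(1,t_j)\,\omega_j .
\]
We sum (\ref{repel}) over dyadic intervals. The terms with $t_j>2L$ contribute at
most $C\sqrt R$ on $(0,L]$, and the others have $\sum|\alpha_j|\le C\sqrt R$.
Boole's identity \cite{Loomis} says that for positive $\alpha_j$ the set where
$|\sum\alpha_j/(\lambda-t_j)|>y$ has length $2\sum\alpha_j/y$. Split the real and
imaginary parts of our coefficients by sign and apply it four times. We obtain
$\tau\{|F|>y\sqrt R\}\le C_\tau/y$ for $y\ge1$. Integrating against $dy/y$ bounds
$\int\ln^+(|F|/\sqrt R)\,d\tau$ by $C_\tau$, which proves (\ref{avg}).

The measures $\rho_J$ enter because their potential is constant on their support:
\begin{equation}\label{equil}
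G\rho_J=\tfrac12\ \text{ on }J,\qquad G\rho_J<\tfrac12\ \text{ on }(0,1)\setminus J.
\end{equation}
Indeed, by scaling $t$ we may take $\sigma=1$. With $y=\dn^2w$, the derivative of
the potential with respect to $\lambda=t(p)$ is
\[
\frac1{2\pi K'}\;{\rm p.v.}\!\int_{k'^2}^1
\frac{dy}{(y-\lambda^2)\sqrt{(1-y)(y-k'^2)}} .
\]
It equals $[2K'\sqrt{(1-\lambda^2)(k'^2-\lambda^2)}]^{-1}$ for $\lambda<k'$,
vanishes for $k'<\lambda<1$, and is negative for $\lambda>1$. Its integral over
$(0,k')$ is $1/2$, and (\ref{equil}) follows.

In view of (\ref{avg}) we now look for a measure of least mass whose potential
lies above $g$. We shall construct $\tau\ge0$ with bounded density and a
nondegenerate compact interval $J_\nu\subset(0,1-\nu)$ such that
\begin{equation}\label{obst}
\supp\tau\subset J_\nu,\qquad G\tau=g\ \text{ on }J_\nu,\qquad
G\tau>g\ \text{ on }(0,1)\setminus J_\nu .
\end{equation}

Fix a compact interval $\Lambda_0\subset(0,1-\nu)$, and let
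$\Lambda\supset\Lambda_0$ be a compact interval in $(0,1)$. We use three standard
facts of potential theory \cite{Pot}. First, $\int G\tau\,d\tau-2\int g\,d\tau$
has a minimizer among positive measures on $\Lambda$. Its potential $U=G\tau$
satisfies $U\le g$ on $\supp\tau$, and $U\ge g$ on $\Lambda$ outside a polar set.
Second, an interval with a polar set removed is not thin at any point of the
interval, so $U\ge g$ on all of $\Lambda$. Third, a potential whose restriction
to $\supp\tau$ is finite and continuous is continuous everywhere. Thus $U$ is
continuous on $\mathbb C$.

By (\ref{equil}) and the minimum principle in $\Omega\setminus\Lambda_0$,
\begin{equation}\label{lower}
U(p)\ge2\Big(\min_{\Lambda_0}g\Big)G\rho_{\Lambda_0}(p)\ge c_1\sqrt{p(1-p)},
\qquad 0<p<1,
\end{equation}
with $c_1>0$ independent of $\Lambda$. Since $g\le p(1-p)$, we can choose
$\Lambda$ so large that $U>g$ on $(0,1)\setminus\Lambda$. The contact set
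$Z=\{p\in(0,1):U=g\}$ is then a compact subset of $(0,1-\nu)$ containing
$\supp\tau$. It has more than one point, because $\tau\ne0$ and $U$ is finite.

We show that $Z$ is an interval by a level set argument of the kind used by Lewy
\cite{Lewy} for thin obstacles. The function $Y=U-\re g$ is continuous on
$\mathbb C$ and invariant under conjugation. It is superharmonic in $\Omega$,
harmonic in $\Omega\setminus Z$, and nonnegative on the slits. Suppose that
$\zeta_1<\zeta_0<\zeta_2$, with $\zeta_1,\zeta_2\in Z$ and $\zeta_0\notin Z$.
Take $0<\epsilon<Y(\zeta_0)$, and let $O$ be the component of
$\{Y>\epsilon\}\cap\Omega$ containing $\zeta_0$. If $\re g\ge0$ throughout $O$,
then $U>\epsilon$ there, so $O$ is relatively compact in $\Omega$. This
contradicts the maximum principle for $Y$. Hence $O$ contains a point where
$\re g<0$.

Since $\re g(x+iy)=g(x)+y^2$ and $U\ge0$, we can go vertically from that point to
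the real axis without leaving $\{Y>0\}$. We arrive at a point where $g<0$, which
is to the left of $\zeta_1$ or to the right of $\zeta_2$. Fold the whole path
from $\zeta_0$ into the closed upper half plane and add its mirror image. This
gives a closed curve in $\{Y>0\}$ that winds around $\zeta_1$ or $\zeta_2$.
Remove the curve from $\Omega$ and consider the component containing that point.
It is bounded, and on its boundary $Y$ is nonnegative and somewhere positive. Yet
the superharmonic function $Y$ vanishes at an interior point. This contradiction
shows that $Z$ is an interval, which we call $J_\nu$.

To bound the density, take a smooth $\tilde g\le U$ with compact support in
$(0,1)$ and $\tilde g=g$ on $Z$. In the upper half plane $U$ dominates the
Poisson integral of $\tilde g$. So $U(x)-U(x+iy)\le Cy$ for $x\in Z$ and $0<y<1$.
On the other hand, $U$ differs from the logarithmic potential of $\tau$ by a
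function harmonic in $\Omega$, so
\[
U(x)-U(x+iy)=\frac12\int\ln\left(1+\frac{y^2}{(x-p)^2}\right)d\tau(p)+O(y).
\]
Hence $\tau([x-y,x+y])\le Cy$ for all $x\in\supp\tau$, and $\tau$ has bounded
density. This completes the construction of (\ref{obst}).

Both end points of $J_\nu$ belong to $\supp\tau$. Otherwise the identity $U=g$
would continue analytically beyond one of them. For any interval $J$,
(\ref{equil}) and (\ref{obst}) give
\[
\cV(J)-\nu\cN(J)=\int g\,d\rho_J\le\int G\tau\,d\rho_J
=\int G\rho_J\,d\tau\le\tfrac12|\tau| .
\]
Equality holds exactly when $J\subset J_\nu$ and $\supp\tau\subset J$, that is,
when $J=J_\nu$. So $c(\nu)=|\tau|/2$, and $J_\nu$ is the unique maximizer in the
definition of $c(\nu)$. Finally $\sum g(p_j)\le\sum G\tau(p_j)$, and (\ref{avg})
yields (\ref{reduced}). This proves (A).

We next relate $c(\nu)$ to $\chi_*(\beta)$. The bound (\ref{lower}) is uniform
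for $\nu\le\nu_0<1$, so these $J_\nu$ stay in a compact subset of $(0,1)$. The
quantities $\cN$ and $\cV$ are continuous in the end points of $J$, and tend to
zero when $J$ shrinks to a point. Limits of maximizers are therefore maximizers,
and uniqueness makes $\nu\mapsto J_\nu$ continuous. As $\nu\to1$ the inclusion
$J_\nu\subset(0,1-\nu)$ forces $\sigma\to0$, and then
$\cN(J_\nu)\le\sigma^2E/(2\pi K')\le\sigma^2/(2\pi)\to0$.

Put $\beta_c=1/\cN(J_0)$. For $\beta>\beta_c$ choose $\nu=\nu(\beta)$ with
$\cN(J_\nu)=1/\beta$, and for $\beta\le\beta_c$ take $\nu=0$. Every $J$ with
$\cN(J)\le1/\beta$ then has $\cV(J)\le c(\nu)+\nu/\beta=\cV(J_\nu)$. Hence
\begin{equation}\label{dual}
\chi_*(\beta)=\beta\,\cV(J_\nu)=\nu+\beta c(\nu).
\end{equation}
In particular $\chi_*(\beta)=\beta c(0)$ for $\beta\le\beta_c$. Also $\chi_*<1$,
since $\cV<\cN$.

For $\nu=0$ the problem is invariant under $p\mapsto1-p$, because
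$\dn(K-w)=k'/\dn w$. By uniqueness $J_0$ is symmetric, which means
$\sigma^2k'=1$. For a symmetric interval, Landen's transformation with
$\kappa=(1-k')/(1+k')$ gives
\[
p(1-p)=\frac{1-\kappa^2}{4\dn^2((1+k')w,\kappa)},\quad
K(\kappa)=\frac{1+k'}{2}K,\quad K'(\kappa)=(1+k')K' .
\]
Thus $\cV=E(\kappa)/(4\pi K'(\kappa))$ and $\cN=K(\kappa)/(2\pi K'(\kappa))$,
which proves the formulas in (\ref{A}).

We can now derive the upper bounds for the number variance. In (C), apply (A)
with $\nu=0$ and layers of length one. Then $m\le2$ and $\ell=2\ln(s-1)$, so the
variance is at most $2c(0)\ln s+C$. In (B), apply (A) with $\nu=\nu(\beta)$ to a
window $[u,u')\subset[0,s]$, with layers of length one in the variable $u$. Then
$m\le2+4D$ and $\ell\le\beta(u'-u)+C$, so (\ref{dual}) gives
\begin{equation}\label{window}
\Var[n(u')-n(u)]\le\chi_*(\beta)(u'-u)+C .
\end{equation}
For $u'-u\le2$ the same bound holds because the variance is at most the mean.
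This proves the first inequality in (\ref{comp}).

For the $\Delta_3$ statistic we also need to know that adjacent windows have
bounded covariance. The covariance of $n(u)$ and $n(u')-n(u)$ is minus the
squared Hilbert--Schmidt norm of the corresponding block of the kernel. The part
$[u,u+1)$ of the second window contributes at most its mean count, which is at
most $1+2D$. Let $X(x,y)$ be the rest of the block. There
$0<x\le x_0e^{\beta u}$ and $y\ge x_0e^{\beta(u+1)}$. Multiplying $X$ by $x/y$
therefore contracts both its operator norm and its Hilbert--Schmidt norm by a
factor $e^{-\beta}$ or less. By the Christoffel--Darboux formula, $(1-x/y)X(x,y)$
has rank at most two, and its operator norm is at most two. Hence
$(1-e^{-\beta})\|X\|_{\rm HS}\le2\sqrt2$, as required.

The covariance of the staircase is therefore
$\Gamma(u,u')=V_n(\min(u,u'))+O(1)$, and (\ref{window}) gives
$V_n(u')-V_n(u)\le\chi_*(u'-u)+C$ for $u\le u'$. Put
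$\delta(u)=\sup_{0\le v\le u}[\chi_*v-V_n(v)]$. This function is nonnegative,
nondecreasing, and within a constant of $\chi_*u-V_n(u)$. So
\begin{equation}\label{cov}
\Gamma(u,u')=\chi_*\min(u,u')-\delta(\min(u,u'))+O(1).
\end{equation}
Let $e_0,e_1$ be an orthonormal basis of the affine functions in
$L^2([0,s],du/s)$, and set
\[
\Phi(\Gamma)=\frac1s\int_0^s\Gamma(u,u)\,du
-\langle e_0,\Gamma e_0\rangle-\langle e_1,\Gamma e_1\rangle .
\]
The mean staircase contributes at most $D^2$ to $\Delta_3$, so
$0\le\Delta_3-\Phi(\Gamma)\le D^2$. The functional $\Phi$ is linear, bounded by
$3\sup|\Gamma|$, and nonnegative on covariances. On $\min(u,u')$ it takes the
value $s(\frac12-\frac13-\frac1{10})=s/15$. The kernel $\delta(\min(u,u'))$ is
the covariance of a time-changed Brownian motion. Thus (\ref{cov}) proves the
second inequality in (\ref{comp}). It also shows that
$\Delta_3(s)=\chi_*s/15+O(1)$ whenever $V_n(u)=\chi_*u+O(1)$ on $[0,s]$.

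We turn to the ensembles that attain these bounds. They live on a two-sided
geometric lattice. Processes on such lattices were studied by Cuenca, Gorin and
Olshanski \cite{CGO}, and elliptic band functions of the type below appear for
periodic Hankel operators \cite{PS,PP}. What is new here is their extremality.
Given $(k,\sigma)$, put
\[
h=\frac{2\pi K'}{K},\quad q=e^{-h},\quad z=\frac{\pi\sigma}{2K},\quad
x_j=q^{-j},\quad \Pi(x)=\prod_{0\le j<N}(1+q^jx),
\]
and take the weight
\begin{equation}\label{weight}
\mu_N=\sum_{0\le j<N}\left[\frac{2z^2x_j}{\Pi(x_j)^2}\,\delta_{x_j}
+\frac{1}{2x_j\Pi'(-x_j)^2}\,\delta_{-x_j}\right].
\end{equation}
For $N=\infty$, $\ln\Pi$ is the $q$-Laguerre potential of \cite{BCM}, up to a
rescaling of $x$.

Every polynomial of degree less than $N$ has the form
\begin{equation}\label{lagr}
f(x)=\Pi(x)\sum_l\frac{\sqrt{2x_l}\;\varphi_l}{x+x_l}.
\end{equation}
Its squared norms on the negative and positive half lines are $|\varphi|^2$ and
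$|H\varphi|^2$, where
\[
H_{jl}=\frac{z}{\cosh(h(j-l)/2)} .
\]
The kernel restricted to the positive sites is therefore $H^2(1+H^2)^{-1}$. By
the Fourier series of $\dn$, the doubly infinite Toeplitz matrix $\hat H$ with
the same entries has symbol $\sigma\dn(K\theta/\pi,k)$.

For a Toeplitz matrix with smooth symbol, the entries that connect an interval of
$\mathbb Z$ to its complement form a matrix of trace norm $O(1)$, uniformly in
the interval. Apply this to $\hat H$, and use the resolvent identity with
$(1+H^2)^{-1}=\re(1+iH)^{-1}$. It follows that $H^2(1+H^2)^{-1}$ differs by
$O(1)$ in trace norm from a section of $\hat H^2(1+\hat H^2)^{-1}$. The latter is
a Toeplitz matrix with the smooth symbol $p(K\theta/\pi)$ of (\ref{pw}).
Consequently the number $n$ of levels on any $r$ consecutive positive sites
satisfies
\begin{equation}\label{szego}
\bar n=rh\,\cN(J)+O(1),\qquad \Var n=rh\,\cV(J)+O(1),
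\end{equation}
with constants depending only on $J$.

Take $J=J_{\nu(\beta)}$ and $N>\beta s/h+1$. The window $[1,e^{\beta u})$
contains $\beta u/h+O(1)$ sites, so (\ref{dual}) and (\ref{szego}) give
$V_n(u)=\chi_*u+O(1)$ on $[0,s]$. If $\beta\ge\beta_c$ we also have
$\bar n(u)=u+O(1)$.

If $\beta<\beta_c$ we supply the missing density by pinned levels. Let
$y_1,\dots,y_r$ be a geometric progression across the window, disjoint from the
lattice, with $1/\beta-1/\beta_c$ points per unit of $\ln x$. Take $N+r$ levels
with weight $\prod_i(x-y_i)^{-2}\mu_N+L\sum_i\delta_{y_i}$. As $L\to\infty$ this
law on a finite set converges to the previous ensemble together with a fixed
level at each $y_i$. For large $L$ we therefore have both $\bar n(u)=u+O(1)$ and
$V_n(u)=\chi_*u+O(1)$. So both bounds in (\ref{comp}) are attained for every
$\beta$.

It remains to check that the single weight $\mu_\infty$ will do when
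$\beta\ge\beta_c$. Its masses are $\exp[-(\ln|x|)^2/h+O(\ln|x|)]$ for large
$|x|$, so all its moments are finite. On the circles $|x|=q^{-j-1/2}$ the
infinite product $\Pi$ grows faster than any power. By the residue theorem,
(\ref{lagr}) then holds for every polynomial, with
$\varphi_l=f(-x_l)/(\sqrt{2x_l}\,\Pi'(-x_l))$ and $\varphi\in\ell^2$.

These sequences are dense in $\ell^2$. Indeed, for $l<r$ take
$f=(x+x_l)^{-1}\prod_{i<r}(1+q^ix)$. Then $\varphi_j=0$ for $j<r$, $j\ne l$, and
$\varphi_l\to(2x_l)^{-1/2}$ as $r\to\infty$. For $j\ge r$ we have
$|\varphi_j|\le Cx_j^{-1/2}$, since
$\prod_{i\ge r,\,i\ne j}|1-q^{i-j}|\ge\prod_{i\ge1}(1-q^i)^2$. So $\varphi$ tends
to a multiple of the $l$th basis vector. Since $H$ is bounded, the closure of the
polynomials in $L^2(\mu_\infty)$ consists of all the functions (\ref{lagr}) with
$\varphi\in\ell^2$. The $N$-level kernels on the positive sites therefore
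converge entrywise to $H^2(1+H^2)^{-1}$, with $H$ now half infinite. Estimate
(\ref{szego}) holds for this limit by the same argument. This completes the proof
of (B).

For the lower bound in (C) we need a bounded level density, so we spread out the
atoms of (\ref{weight}). Take $J=J_0$ and $N$ even. At the point
$x=\pm x_je^{\epsilon}$, $0<\epsilon<h/4$, the value (\ref{lagr}) is a nonzero
multiple of $v_j^\pm(\epsilon)\cdot\varphi$, where
\[
v_j^+(\epsilon)_l=\frac{z}{\cosh\frac12(h(j-l)+\epsilon)},\qquad
v_j^-(\epsilon)_l=\frac{\sinh\frac12\epsilon}{\sinh\frac12(h(j-l)+\epsilon)} .
\]
The multiple does not depend on $\varphi$. Put
$\epsilon_j=\epsilon_*q^{\min(j,N-1-j)}$, with $\epsilon_*<h/4$. There is then an
absolutely continuous weight whose forms on the two half lines are
\[
Q_\pm=\sum_j\frac1{\epsilon_j}\int_0^{\epsilon_j}
v_j^\pm(\epsilon)\,v_j^\pm(\epsilon)^{\top}d\epsilon .
\]

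The vectors $v_j^\pm$ are bounded and Lipschitz in $\epsilon$, uniformly in $j$
and $N$, and $\sum\epsilon_j\le C\epsilon_*$. Hence $Q_+-H^2$ and $Q_--1$ have
trace norm at most $C\epsilon_*$. Fix $\epsilon_*$ so small that
$Q=Q_++Q_-\ge1/2$. The variance of the number of positive levels is
$\tr(Q^{-1}Q_+Q^{-1}Q_-)$. It differs by $O(1)$ from its lattice value, so it
equals $c(0)hN+O(1)$. The level density per unit $\epsilon$ near $\pm x_j$ is
$\epsilon_j^{-1}(v_j^\pm)^{\top}Q^{-1}v_j^\pm\le C/\epsilon_j$.

Now apply the M\"obius map $y=x_*x/(x+x_*)$ with $x_*=q^{-(N-1)/2}$. Its pole
avoids the support, and it sends the positive axis to $(0,x_*)$. Near $\pm x_j$,
\[
\left|\frac{dy}{d\epsilon}\right|\ge\frac14\min\left(|x|,\frac{x_*^2}{|x|}\right)
\ge\frac{c_2}{\epsilon_j},
\]
with $c_2>0$ independent of $j$ and $N$. The level density in $y$ is thus at most
a constant $C_0$ independent of $N$. Given a large $s$, take the largest even $N$
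with $C_0x_*\le s$, and dilate by $s/x_*$. The density is now at most one, and
$hN=2\ln s+O(1)$. The number variance of $(0,s)$ is $2c(0)\ln s+O(1)$, which
proves (C).

We finally compare the optimum with the $q$-Hermite kernel. By (\ref{dual}), the
inequality $\cV\le c(\nu)+\nu\cN$ gives $\chi_*\ge\cV/\cN$ whenever
$\cN=1/\beta$. This persists in the limit $k\to1$, where $\dn w\to1/\cosh w$ and
$K'\to\pi/2$. Write $\sigma=\sinh(\alpha/2)$, $\theta=\tanh(\alpha/2)$ and
$\mathcal L(\alpha)=\coth\alpha-1/\alpha$. Then
$p(w)=(\cosh\alpha-1)/(\cosh\alpha+\cosh2w)$, and integration gives
\[
\cN=\frac{\theta\alpha}{2\pi^2},\qquad 1-\frac{\cV}{\cN}=\theta\,\mathcal L(\alpha).
\]
Choose $\alpha$ with $\theta\alpha=2\pi^2/\beta$. The function
$\mathcal L(\alpha)/\alpha=\sum_{j\ge1}2/(\alpha^2+\pi^2j^2)$ is strictly
decreasing, so
$\theta\mathcal L(\alpha)<\mathcal L(\theta\alpha)=1-\chi_0(\beta)$. Thus
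$\chi_*(\beta)>\chi_0(\beta)$ for every $\beta>0$. At the Wigner end
$\chi_0\sim\beta/(2\pi^2)$, so $\chi_*/\chi_0\to A$.

At the Poisson end the natural quantity is the depth of the correlation hole. For
the kernel of \cite{BCM} it is the two-level form factor at the origin,
$b(0)=1-\chi_0\sim2\pi^2/(3\beta)$. Its analogue for a finite window is
$1-V_n(s)/s$. Under the hypothesis of (B) this is at least
$1-\chi_*(\beta)-C/s$, and we claim that
\begin{equation}\label{hole}
\lim_{\beta\to\infty}\beta\,[1-\chi_*(\beta)]
=\inf_{0<k<1}\frac{2\pi K'\,[2(1+k'^2)E-k'^2K]}{3E^2}\approx5.94 .
\end{equation}
For $\beta\ge\beta_c$, the quantity $\beta(1-\chi_*)$ is the minimum of
$(\cN-\cV)/\cN^2$ subject to $\cN=1/\beta$. Uniformly in $k$, this ratio equals
\[
2\pi K'\,\frac{\int_0^K\dn^4w\,dw}{\big(\int_0^K\dn^2w\,dw\big)^2}\,
\big(1+O(\sigma^2)\big),
\]
and the leading factor is the function in (\ref{hole}). Since $\cN(J_\nu)$ is
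positive and continuous, $\nu(\beta)\to1$ as $\beta\to\infty$. Hence $\sigma\to0$
at the minimum, which gives the lower bound in (\ref{hole}). The upper bound
follows by fixing $k$ and solving $\cN=1/\beta$ for $\sigma$.

The constant in (\ref{hole}) should be compared with $2\pi^2/3\approx6.58$. At a
given large logarithmic spacing, no weight makes the correlation hole more than
about ten percent shallower than in the model of \cite{BCM}. Our extremal
ensembles have a density that is modulated on the scale of the level spacing. The
bounds hold in particular when the unfolded density is exactly constant, but we
do not claim that they are attained in that smaller class.

\end{document}
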